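# Zero-Error Compression of Similar Sequences over Large Alphabets without the Factor-Two Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two arbitrary vectors of $n$ symbols differ in at most $k\le n/2$ positions. An encoder that sees one of them must send $2k$ symbols to guarantee recovery by a decoder holding the other, although over a large alphabet the difference is worth only about $k$ symbols. We give two ways to remove this factor of two for large alphabets. First, we determine the asymptotic rate region when the vectors are compressed by two separate deterministic encoders. Each needs $2k$ symbols, and the only other constraint is a total of $n+k$, the cost of joint encoding. Linear encoders need a total of $n+2k$. Second, when the decoder holds its vector in full and $k=pn$ for fixed $p$, a constant number of bits about that vector lets the encoder send $k+\epsilon n$ symbols, even with insertions and deletions. For substitutions, both rates can be approached in linear time over alphabets independent of $n$. We also prove that over any fixed alphabet, schemes of the second kind stay strictly above the counting bound.

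## I. Introduction

A sequence is cheap to describe when the receiver holds a similar one. If the two are drawn from a known memoryless source and a vanishing error probability is acceptable, the encoder loses nothing by not seeing the receiver's sequence [2]. The situation changes when the sequences are arbitrary and reconstruction must always succeed. The encoder must then distinguish its input from every vector that shares a possible reference with it, and such vectors may be twice as far away as the reference itself.

This paper asks when that doubling is necessary. The input $y$ and the reference $z$ have $n$ symbols of $b$ bits each, and differ in at most $k=pn$ symbols. Our starting point is the work of Cassuto and Ziv [1]. For binary vectors, they showed that an encoder who knows a clustered *set* containing $z$ can improve on the known rates, and they gave concatenated schemes with guaranteed low-complexity decoding. We ask how little the encoder needs to know about $z$, and whether the loss persists when $z$ is itself delivered in compressed form.

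With no knowledge of $z$ at the encoder, the problem reduces to error-correcting codes [3]. For large $b$ the cost is $\min(2k,n)$ symbols [4], while counting requires only about $k$. The known ways to approach the counting bound relax the problem. Some allow a small probability of error [5], [6]. Others require the error values to be linearly independent [7]. Orlitsky's protocol [8] has zero error, but uses three messages.

General bounds for two separate zero-error encoders appear in [9], and linear schemes are studied in [10]. For binary vectors at distance $pn$, Chumbalov and Romashchenko [6] proved that the Slepian–Wolf sum rate is unattainable if one encoder is linear, and asked whether their bound holds for nonlinear encoders. To our knowledge, the best sum rate known for large alphabets is the rate $1+2p$ of linear codes.

In the first part of the paper (Section III) we solve the two-encoder problem for large alphabets. For $p\le 1/2$ and $b\to\infty$, the rate region is
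$$\mathcal R(p)=\{(R_1,R_2):\ R_1\ge 2p,\ \ R_2\ge 2p,\ \ R_1+R_2\ge 1+p\}. \tag{1}$$
For $p\le1/3$, separate encoding therefore has the same total rate as joint encoding, with no randomness, interaction or error. The scheme is explicit. It is necessarily nonlinear, so the large-alphabet version of the question in [6] has a negative answer.

In the second part (Section IV) the decoder holds $z$, and the encoder receives a short *tag* computed from $z$. For fixed $p$ and $\epsilon$ and large $b$, a tag of constant length lowers the optimal rate from $\min(2p,1)$ to at most $p+\epsilon$. The result extends to insertions and deletions, and to binary files that differ by a few long block edits. A converse shows that over a fixed alphabet the total rate cannot reach the counting bound. Thus the third message in [8] is necessary there. Section V gives linear-time versions of both schemes for substitutions.

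The constructions treat symbols as integer vectors and use Euclidean geometry, an idea that goes back to Behrend [11]. The closest earlier work is by Alon, Moitra and Sudakov [12], who cover a complete bipartite graph by a constant number of graphs, each a union of few induced matchings. Their problem is closely related to the case $n=2$, $k=1$ of our tagged model. Our use of concentrated norms followed by a count of lattice points follows theirs. Behrend-type constructions also beat linear ones in equality testing [13] and for codes of distance four [14]. Section V uses the expander-based redistribution of symbols from [15].

The results apply when a change replaces a large unit, such as a page, a record or a long segment. They do not improve the achievable rates for isolated bit flips, which is the case treated in [1]. The binary question of [6] remains open.

## II. Problem Model and Definitions

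The alphabet is $\Sigma=\{0,1\}^b$, and $d_H$ counts differing symbols. Logarithms are binary, and $[n]=\{1,\dots,n\}$. A message of $m$ bits about a vector in $\Sigma^n$ has rate $m/(nb)$. All schemes are deterministic and must succeed on every admissible pair $(y,z)$.

### A. Two separate encoders

**Definition 1.** A *two-encoder scheme* for distance $k$ is a pair of maps $f:\Sigma^n\to\{0,1\}^{m_1}$ and $g:\Sigma^n\to\{0,1\}^{m_2}$ such that $(f(y),g(z))$ determines $(y,z)$ among all pairs with $d_H(y,z)\le k$.

### B. A tag of the reference known to the encoder

**Definition 2.** A *tagged scheme* consists of an $r$-bit tag $\tau(z)$ and an $m$-bit message $ENC(y,\tau(z))$. Every $y$ admissible for $z$ must be determined by $z$ and the message.

The tag tells the encoder a set $Z$ containing $z$, as in [1]. Here the sets are designed, and $2^r$ of them cover all references. The tag can be published before $y$ exists, and $y$ may be chosen with full knowledge of $z$ and the scheme.

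### C. Templates

The next definition covers several similarity measures at once.

**Definition 3.** A *$(K,t)$-template* of length $N$ is a word in $\{0,1,*\}^N$ with at most $K$ stars, which form at most $t$ intervals. A binary vector *matches* the template if the two agree outside the stars. A *template model* has at most $2^B$ references, and assigns at most $V$ such templates to each. A vector $y$ is admissible for $z$ if it matches one of the templates of $z$.

For Hamming distance $k$, the templates are obtained by starring at most $k$ symbols of $z$. Then $N=B=nb$, $K=kb$, $t=k$ and $V\le2^n$.

### D. Integer syndromes

For $x=(x_1,\dots,x_n)$ with entries in $\mathbb Z^d$, define
$$s_j(x)=\sum_{i=1}^n i^{\,j}x_i\in\mathbb Z^d,\qquad j\ge0 .$$
Suppose at most $k$ entries of $x$ are nonzero. The invertibility of Vandermonde matrices gives two standard facts.

* **(V1)** Any $2k$ consecutive syndromes determine $x$. Prony's method finds $x$ in polynomial time, by solving a Hankel system over $\mathbb Q$ and testing the roots $1,\dots,n$.
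* **(V2)** Each $x_i$ is a linear combination of any $k$ consecutive syndromes. The coefficients are rational and can be computed from the support of $x$ and the syndrome indices.

## III. The Rate Region of Two Separate Encoders

We assume $k\le n/2$. For larger $k$ neither encoder can compress at all, by the argument of Theorem 2.

### A. Achievable rates with inner products

**Theorem 1.** *Let $1\le k\le n/2$ and $(R_1,R_2)\in\mathcal R(k/n)$. For every $b$ there is an explicit two-encoder scheme for distance $k$ with*
$$m_i\le R_i\,nb+O\!\left(k^2\sqrt{b\log n}+k^3\log n\right),\qquad i=1,2. \tag{2}$$
*Encoding and decoding take time polynomial in $n$ and $b$.*

The encoders will have only $k$ syndrome indices in common. By (V2), this suffices once the differing positions are known. To locate these positions, each encoder uses its own common syndromes as test directions and adds a few inner products. The smallest case shows the mechanism.

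**Example 1.** Let $n=3$ and $k=1$, and regard symbols as vectors in $\mathbb Z^d$. The first encoder sends $s_0(y)$, $s_1(y)$ and the number $\langle s_2(y),s_1(y)\rangle$. The second sends $s_1(z)$, $s_2(z)$ and the number $\langle s_0(z),s_1(z)\rangle$.

Suppose $e=y-z$ is nonzero at position $i$, and put $w=s_1(e)\neq0$. The decoder can compute $w$ and
$$\langle s_2(e),s_1(y)\rangle=i\,\langle w,s_1(y)\rangle,\qquad \langle s_0(e),s_1(z)\rangle=i^{-1}\langle w,s_1(z)\rangle .$$
The numbers $\langle w,s_1(y)\rangle$ and $\langle w,s_1(z)\rangle$ differ by $\|w\|^2>0$. One of them is therefore nonzero, and it reveals $i$.

For the general scheme we may assume $n\ge3k$, appending zero symbols otherwise. Put $\ell=\lceil\sqrt{b\log n}\rceil$ and $d=\lceil b/\ell\rceil$. Cut each symbol into $d$ digits of at most $\ell$ bits, and regard it as a vector in $\mathbb Z^d$. Divide the digit locations in positions $3k+1,\dots,n$ into two sets $I_1,I_2$.

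**Construction 1.** The index $h$ ranges over $k\le h<2k$.

**Encoder 1:** Send
1. the syndromes $s_j(y)$ for $0\le j<2k$;
2. the numbers $\langle s_j(y),s_h(y)\rangle$ for $2k\le j<3k$ and all $h$;
3. the digits of $y$ in $I_1$.

**Encoder 2:** Send
1. the syndromes $s_j(z)$ for $k\le j<3k$;
2. the numbers $\langle s_j(z),s_h(z)\rangle$ for $0\le j<k$ and all $h$;
3. the digits of $z$ in $I_2$.

**Decoder:** Write $e=y-z$, with subtraction over the integers.
1. For each $h$, recover the vectors $(\langle e_i,s_h(y)\rangle)_{i\in[n]}$ and $(\langle e_i,s_h(z)\rangle)_{i\in[n]}$ by (V1).
2. Let $E$ be the set of positions at which these two vectors differ for some $h$.
3. Recover $e$ from $E$ and $s_k(e),\dots,s_{2k-1}(e)$ by (V2).
4. Solve for $y$, and output $y$ and $y-e$.

*Proof of Theorem 1.* Fix $h$. The scalar vector $(\langle e_i,s_h(y)\rangle)_i$ has at most $k$ nonzero entries, and its $j$-th syndrome is
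$$\langle s_j(y),s_h(y)\rangle-\langle s_j(z),s_h(y)\rangle .$$
For $k\le j<3k$, the second term can be computed from the received syndromes. The first can be computed for $j<2k$ and was sent for $j\ge2k$. Hence (V1) applies. In the same way, the syndromes of $(\langle e_i,s_h(z)\rangle)_i$ are available for $0\le j<2k$. This justifies step 1.

A position $i$ lies outside $E$ exactly when $e_i$ is orthogonal to all of $s_k(e),\dots,s_{2k-1}(e)$. By (V2), $e_i$ lies in the real span of these vectors. It is therefore orthogonal to all of them exactly when $e_i=0$. Thus $E$ is the support of $e$, and step 3 is correct.

Given $e$, the decoder knows $s_j(y)$ for all $0\le j<3k$, and knows $y_i$ for all $i>3k$. A Vandermonde system gives $y_1,\dots,y_{3k}$. All steps take polynomial time.

It remains to count bits. Each coordinate of a syndrome is a nonnegative integer below $n^{3k}2^\ell$. One syndrome therefore takes
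$$d\bigl(\ell+\lceil3k\log n\rceil\bigr)=b+O\bigl(k\sqrt{b\log n}+k\log n\bigr)$$
bits. Each of an encoder's $k^2$ inner products takes $O(\ell+k\log n+\log d)$ bits. Items 1 and 2 thus cost $2kb$ plus the error term in (2).

If zero symbols were appended, item 3 is empty and we are done. Otherwise, the remaining budgets $(R_in-2k)b$ are nonnegative and sum to at least $(n-3k)b$. We can choose $I_1,I_2$ to exceed these budgets by at most $\ell$ bits. ∎

### B. A converse result, and the cost of linearity

Call an encoder *linear* if its fibers are the cosets of a subgroup of $\Sigma^n$, for some abelian group structure on $\Sigma$. The following bounds are elementary, and we include them to complete the characterization.

**Theorem 2.** *For $k\le n/2$, every two-encoder scheme satisfies $m_1,m_2\ge2kb$ and $m_1+m_2\ge(n+k)b$. If either encoder is linear, then $m_1+m_2\ge(n+2k)b$.*

*Proof.* Two vectors that agree outside the first $2k$ positions are within distance $k$ of a common vector. Each encoder must distinguish them, so $m_i\ge2kb$. The sum bound holds because there are at least $2^{(n+k)b}$ admissible pairs.

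Now let the fibers of $f$ be the cosets of $\mathcal A$, and let $\mathcal B$ be a largest fiber of $g$. Suppose $a,a'\in\mathcal A$ and $z,z'\in\mathcal B$ are such that $a+z$ and $a'+z'$ agree outside the first $2k$ positions. Write $(a+z)-(a'+z')=e'-e$, where $e$ and $e'$ have weight at most $k$. Then $y=z+e$ and $y'=z'+e'$ satisfy $y-y'=a'-a\in\mathcal A$.

The admissible pairs $(y,z)$ and $(y',z')$ thus have the same messages, so they are equal, and $a=a'$. It follows that $|\mathcal A||\mathcal B|\le2^{(n-2k)b}$. Since $|\mathcal A|\ge2^{nb-m_1}$ and $|\mathcal B|\ge2^{nb-m_2}$, the last claim follows. ∎

Theorems 1 and 2 establish (1) for fixed $n,k$ as $b\to\infty$. For $p\le1/3$ the region contains the point $(2p,1-p)$. At this point the encoder of $y$ pays the usual doubled rate, but the whole excess is saved in the description of $z$.

**Discussion:** The scheme extends to $Q$ versions of a file in which consecutive versions differ in at most $k$ positions. Version $i$ sends the syndromes with indices $(i-1)k,\dots,(i+1)k-1$, and the correspondingly shifted inner products for each neighbor. The positions beyond $(Q+1)k$, if any, are divided among the encoders. The decoder obtains every consecutive difference, and hence $(Q+1)k$ syndromes of the first version. For fixed $n,k,Q$ and $b\to\infty$, the only constraints are therefore $2k$ symbols per version and $n+(Q-1)k$ in total. Both are necessary, as in Theorem 2.

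## IV. Compression Rate with a Short Tag

We now return to a decoder that holds $z$. Without a tag, the first argument in Theorem 2 forces $\min(2k,n)$ symbols.

### A. Achievable rate for template models

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that every template model with $1\le t\le K\le N\le B$ has a tagged scheme with*
$$r\le\log(B/K)+C,\qquad m\le(1+\epsilon)K+C\Lambda,$$
*where $\Lambda=t\log(2N/t)+\log V+\log B$.*

The encoder will send about $K$ bits of integer syndromes of a masked input. Many admissible vectors share these syndromes. We show that if certain quadratic statistics of the inputs and the reference are typical, then these vectors have few possible differences, and a short hash separates them. The tag serves only to agree on a mask and a hash that suit both sides.

**Parameters.** Constants in this subsection depend only on $\epsilon$. Set
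$$\gamma=\frac{\epsilon}{14},\quad k_0=\lceil\gamma^{-3}\rceil,\quad k_1=\lfloor(1+\gamma)k_0\rfloor+1,\quad J=\left\lceil\frac{2k_1^2}{\gamma}\right\rceil,\quad \ell=\left\lceil\frac{5+k_1\log J}{\gamma}\right\rceil,$$
and take a prime $M\in[2^\ell,2^{\ell+1})$. Let $\kappa$ be the least multiple of $k_0$ with $\kappa\ge K/\ell+C_1\Lambda$, where $C_1\ge2$ is a large constant chosen last. Put $G=\kappa/k_0$.

Cut $y$ into $\nu=\lceil N/\ell\rceil$ digits of at most $\ell$ bits, and regard it as a vector in $\mathbb F_M^\nu$. The *free set* of a template is the set of digits containing a star. Its size is at most $K/\ell+2t\le\kappa$. Let $\mathcal S$ be the family of free sets of all $(K,t)$-templates of length $N$. Counting interval endpoints gives $|\mathcal S|\le(eN/t)^{2t}\le2^{3\Lambda}$.

We send digits to *cells* by a map $h:[\nu]\to[G]\times[J]$. The $J$ cells with the same first coordinate form a *group*. For $S,S'\in\mathcal S$, a group is *regular* if it receives at most $k_1$ elements of each of $S$ and $S'$, and none of its cells receives two elements of $S\cup S'$.

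**Lemma 4.** *For large $C_1$ there is a map $h$ such that, for all $S,S'\in\mathcal S$, at most $7\gamma\kappa$ elements of $S\cup S'$ fall in irregular groups.*

*Proof.* Choose $h$ uniformly, and fix $i\in S\cup S'$. The number of other elements of $S$ in the group of $i$ has mean and variance at most $k_0$. By Chebyshev's inequality it exceeds $(1+\gamma)k_0$ with probability at most $\gamma$. The same holds for $S'$. If neither event occurs, the group holds at most $2k_1$ elements of $S\cup S'$, and two of them share a cell with probability at most $2k_1^2/J\le\gamma$.

The expected number of elements in irregular groups is thus at most $6\gamma\kappa$. Changing one value of $h$ affects at most two groups, so it changes the number of elements in regular groups by at most $4k_1$. McDiarmid's inequality bounds the failure probability for $(S,S')$ by $\exp(-\gamma^2\kappa/(16k_1^2))$. A union bound over at most $2^{6\Lambda}$ pairs completes the proof. ∎

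Fix such an $h$. Given a *mask* $u\in\mathbb F_M^{[G]\times[J]}$, define the integer vector $x=x(y)$ by
$$x_\omega\equiv u_\omega+\sum_{i:\,h(i)=\omega}y_i\pmod M,\qquad |x_\omega|\le\frac{M-1}2,$$
for every cell $\omega$. Let $L$ be block diagonal, with one copy of the matrix $(j^{\,i})_{0\le i<k_1,\ 1\le j\le J}$ for each group. For a set $A$ of cells, $x_A$ denotes $x$ with its entries outside $A$ set to zero.

For an ordered pair $(S,S')$, let $W$ be the set of cells in regular groups, and put
$$F=h(S)\cap W,\quad F'=h(S')\cap W,\quad A=F\setminus F',\quad A'=F'\setminus F,\quad P=W\setminus(F\cup F').$$
In a regular group, the at most $k_1$ columns of $L$ indexed by $F$ are independent. Taking left inverses group by group gives a block-diagonal matrix $T=T_{S,S'}$ such that
$$L\delta=0\quad\Longrightarrow\quad\delta_F=T(\delta_{A'}+\delta_P). \tag{3}$$
The blocks come from a finite list that depends only on $\epsilon$, so $\|T\|=O(1)$.

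Call $u$ *typical for $y$* if, for all $S,S'\in\mathcal S$,
$$\left|\,\|x_A\|^2-\frac{M^2-1}{12}|A|\,\right|\le\kappa,\qquad |\langle x_A,Tx_{A'}\rangle|\le\kappa. \tag{4}$$
For templates $v,v'$ with free sets $S,S'$, let $\xi,\xi'$ be the values of $x(\cdot)$ on these templates with the stars replaced by zeros. Call $u$ *typical for $z$* if every ordered pair $v,v'$ of templates of $z$ satisfies
$$|\langle\xi'_A,\ T(\xi_{A'}+\xi_P-\xi'_P)\rangle|\le\kappa. \tag{5}$$
The encoder can check (4), and the holder of $z$ can check (5).

Let $\Delta(z,u)\subseteq\mathbb F_M^\nu$ be the set of differences $y-y'$ such that $y$ and $y'$ are admissible for $z$, the mask $u$ is typical for both, and $Lx(y)=Lx(y')$.

**Lemma 5.** *If $u$ is typical for $z$, then $|\Delta(z,u)|\le M^{9\gamma\kappa}$.*

*Proof.* Fix templates $v,v'$ of $z$, and consider such vectors $y,y'$ matching $v,v'$ respectively. Write $x=x(y)$, $x'=x(y')$ and $\delta=x-x'$. We have $x=\xi$ on $A'\cup P$, and $x'=\xi'$ on $A\cup P$. By (3),
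$$\delta_F=T(\xi_{A'}+\xi_P-\xi'_P)-Tx'_{A'} .$$
Take the inner product with $x'_A=\xi'_A$, noting that $A\subseteq F$. By (5), and by (4) for $y'$, we get $|\langle x'_A,\delta_A\rangle|\le2\kappa$. The norm conditions in (4) now give
$$\|\delta_A\|^2=\|x_A\|^2-\|x'_A\|^2-2\langle x'_A,\delta_A\rangle\le6\kappa .$$
Exchanging the roles of $y$ and $y'$ gives $\|\delta_{A'}\|^2\le6\kappa$.

The number of integer vectors of squared norm at most $6\kappa$ in dimension $|A'|\le\kappa$ is at most
$$e^{\kappa}\Bigl(\sum_{j\in\mathbb Z}e^{-j^2/6}\Bigr)^{\kappa}\le\bigl(e(1+\sqrt{6\pi})\bigr)^\kappa\le2^{4\kappa}\le M^{\gamma\kappa}.$$
The templates and the mask fix $\delta_P$, and then $\delta_{A'}$ determines $\delta_F$ by (3). Hence $\delta_W$ takes at most $M^{\gamma\kappa}$ values.

The templates also fix $y-y'$ outside $S\cup S'$. We have $\delta_\omega\equiv\sum_{h(i)=\omega}(y_i-y'_i)\pmod M$, and each cell of $W$ receives at most one element of $S\cup S'$. Thus $\delta_W$ determines all digits of $y-y'$ in regular groups. By Lemma 4, at most $7\gamma\kappa$ digits remain undetermined. Each pair of templates therefore contributes at most $M^{8\gamma\kappa}$ differences, and there are at most $V^2\le2^\kappa\le M^{\gamma\kappa}$ pairs. ∎

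A *seed* is a mask $u$ together with a matrix $\Psi\in\mathbb F_M^{\lceil10\gamma\kappa\rceil\times\nu}$. It is *good for $y$* if $u$ is typical for $y$. It is *good for $z$* if $u$ is typical for $z$ and no nonzero vector of $\Delta(z,u)$ lies in $\ker\Psi$. Otherwise it is *bad* for that vector.

**Lemma 6.** *There is a constant $c>0$ such that the following holds for all large $C_1$. For every integer $a$ with $6B/(c\kappa)\le a\le2^{c\kappa/2}/3$, there is a list of $a^2$ seeds in which every $y$ and every $z$ has fewer than $a$ bad seeds.*

*Proof.* Choose a seed uniformly. For fixed $y$, the entries $x_\omega$ are independent and bounded, with mean zero and variance $(M^2-1)/12$. Each depends only on $u_\omega$. By Hoeffding's inequality, a norm condition in (4) fails with probability at most $2e^{-\Omega(\kappa)}$.

In each inner product in (4) and (5), the second argument depends only on the mask outside $A$. Its norm is $O(\sqrt\kappa)$, because there are $O(\kappa)$ cells and $\|T\|=O(1)$. Condition on that part of the mask. Hoeffding's inequality again bounds the failure probability by $2e^{-\Omega(\kappa)}$. The implied constants do not depend on $C_1$, and there are $2^{O(\Lambda)}$ conditions.

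Given a mask typical for $z$, Lemma 5 shows that $\Psi$ fails with probability at most $M^{-\gamma\kappa}$. Altogether, for a suitable $c$ and all large $C_1$, a seed is bad for a fixed $y$ or $z$ with probability at most $2^{-c\kappa}$.

Now draw $a^2$ seeds independently. The probability that at least $a$ are bad for a fixed vector is at most
$$\binom{a^2}{a}2^{-c\kappa a}\le(3a\,2^{-c\kappa})^a\le2^{-c\kappa a/2}\le2^{-3B}.$$
There are at most $2^{B+1}$ inputs and references in total, so a suitable list exists. ∎

**Construction 2.** Let $a=\lceil6B/(c\kappa)\rceil$, and arrange the seeds of Lemma 6 in an $a\times a$ array.

**Tag:** The index of a row in which every seed is good for $z$.

**Encoder:** Choose in that row a seed $(u,\Psi)$ that is good for $y$. Send its column index, $Lx(y)$ and $\Psi y$.

**Decoder:** Output the vector admissible for $z$ that has the received values and for which $u$ is typical.

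*Proof of Theorem 3.* Take $C_1\ge6/c$. Since $\kappa\ge C_1(1+\log B)$, we have $a\le2B$ and $2^{c\kappa/2}\ge(2B)^3$, so Lemma 6 applies.

The required row exists because fewer than $a$ seeds are bad for $z$. The required column exists because fewer than $a$ seeds are bad for $y$. If another vector $y'$ passed the decoder's test, then $y-y'$ would be a nonzero vector in $\Delta(z,u)\cap\ker\Psi$. This is impossible for a seed good for $z$.

Since $\kappa\ge K/\ell$, the tag has length at most $\log(B/K)+O(1)$. The vector $Lx(y)$ has $Gk_1\le(1+2\gamma)\kappa$ entries. Each takes at most $J^{k_1}M$ values, and so needs at most $(1+\gamma)\ell$ bits. Each entry of $\Psi y$ also fits in $(1+\gamma)\ell$ bits. Hence
$$m\le(1+\gamma)(1+12\gamma)\kappa\ell+\log B+O(1)\le(1+\epsilon)K+O(\Lambda).\qquad∎$$

### B. Insertions, deletions and block edits

**Corollary 7.** *Fix $p,\epsilon\in(0,1)$. There are constants $b_0,r_0$ such that for all $b\ge b_0$ and all $n$, a tagged scheme with $r\le r_0$ and rate at most $p+\epsilon$ recovers every $y\in\Sigma^n$ obtained from $z$ by at most $pn$ symbol insertions, deletions and substitutions.*

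*Proof.* We may assume $k=\lfloor pn\rfloor\ge1$, so that $k\ge pn/2$. The reference has at most $2n$ symbols. A template specifies at most $k$ new positions of $y$, and the subsequence of $z$ that fills the rest. Thus we may take $K=kb$, $t=k$, $V=2^{3n}$ and $B=3nb$. Then $B/K\le6/p$ and $\Lambda=O(n\log 2b)$. Apply Theorem 3 with $\epsilon/2$. ∎

**Discussion:** Theorem 3 also applies directly to binary files. Let $y$ and $z$ have $N\ge2$ bits. Suppose $y$ is a concatenation of at most $t\le K$ pieces, each either new or copied from anywhere in $z$, with at most $K\le N$ new bits in total. Then $\log V=O(t\log N)$. A tag of $\log(N/K)+O_\epsilon(1)$ bits therefore permits a message of
$$(1+\epsilon)K+O_\epsilon(t\log N)$$
bits. An encoder that sees $z$ needs at least $K$ bits. An encoder with no tag needs at least $\min(2K,N)$ bits as soon as $t\ge3$.

### C. A converse result for fixed alphabets

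Let $q=2^b$ and $\Phi(p)=H(p)+p\log(q-1)$, where $H$ is the binary entropy function. For $p<1-1/q$, counting a Hamming ball gives $m\ge\Phi(p)n-o(n)$. Three messages attain this bound [8]. We show that a tagged scheme, which has two messages, cannot.

**Theorem 8.** *Fix $b\ge1$ and $0<p<1-1/q$. There is $c>0$ such that, for large $n$, no tagged scheme for Hamming distance $pn$ has both $r\le cn$ and $m\le(\Phi(p)+c)n$. Consequently $r+m\ge(\Phi(p)+c)n-o(n)$.*

As in the Elias–Bassalygo bound, we find two inputs with the same message near a random center. The added difficulty is that a common reference must also carry the right tag. We use Marton's inequality [16]: if $\mu_0$ is a product distribution on $\Sigma^j$, then any distribution $\mu$ on $\Sigma^j$ can be coupled with $\mu_0$ at expected Hamming distance at most $\sqrt{j\,\mathrm{KL}(\mu\|\mu_0)/2}$.

*Proof.* Choose $\alpha\in(0,1/2)$ so small that $\eta=\alpha p^2/4$ satisfies $\alpha^{3/2}\sqrt b\le\eta$ and $w:=p+\eta<1-1/q$. Choose $0<c\le\eta^2$ with $3c<\Phi(w)-\Phi(p)$, and suppose a scheme with both bounds exists.

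Let $Z$ be a largest set of references with a common tag, so that $|Z|\ge2^{-cn}q^n$. Let $f$ be the encoder for that tag, and define
$$\rho(y,y')=\min_{z\in Z}\max\{d_H(z,y),d_H(z,y')\}.$$
If $y\ne y'$ and $f(y)=f(y')$, then $\rho(y,y')>pn$.

Let $x$ be uniform on $\Sigma^n$. Obtain $y$ by passing $x$ through the $q$-ary symmetric channel with error probability $w$. Let $y'$ be a conditionally independent copy of $y$ given $(x,f(y))$.

*A lower bound on $\mathbb E\rho$.* Given $x$ and $y$, the probability that $y'=y$ is $\Pr(y\mid x)/\Pr(f(y)\mid x)$. With probability $1-o(1)$, the numerator is at most $2^{-(\Phi(w)-c)n}$ and the denominator is at least $2^{-m-cn}$. Their ratio then tends to zero. Hence
$$\mathbb E\rho\ge(1-o(1))\,pn. \tag{6}$$

*A vector close to both inputs.* By Jensen's inequality, $\Pr(y_i=y'_i=x_i)\ge(1-w)^2$. Thus $\mathbb E\,d_H(y,y')\le(2w-w^2)n$.

Put each position independently in $U$, in $U'$ or in neither, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Let $v$ equal $y$ on $U$, $y'$ on $U'$, and $x$ elsewhere. Given $x,y,y'$, the distance $d_H(v,y)$ is a sum of independent indicators with mean $(1-2\alpha)d_H(x,y)+\alpha d_H(y,y')$. The same holds with $y$ and $y'$ exchanged. Both $d_H(x,y)$ and $d_H(x,y')$ are binomial with mean $wn$, so
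$$\mathbb E\max\{d_H(v,y),d_H(v,y')\}\le(w-\alpha w^2)n+O(\sqrt n). \tag{7}$$

*Moving $v$ into $Z$.* Given $x$, the symbols of $y$ are independent. For fixed $U,U'$, the chain rule therefore gives
$$I(y_U;y'_{U'}\mid x)\le\sum_{i\in U}I(y_i;\,y'_{U'},y_1,\dots,y_{i-1}\mid x).$$
The same sum over all $i\in[n]$ equals $I(y;y'_{U'}\mid x)\le b|U'|$. Given $U'$, each position lies in $U$ with probability at most $2\alpha$. The average of the left side over $U,U'$ is thus at most $2\alpha^2bn$.

Condition on $(U,U',x,y_U)$, and apply Marton's inequality to the law of $y'_{U'}$ and the product law of the channel output on $U'$. The average divergence is the mutual information just bounded. By Cauchy–Schwarz, we can replace $y'_{U'}$ by a sample of that product law while changing at most
$$\sqrt{\alpha n\cdot\alpha^2bn}\le\eta n$$
symbols on average.

Call the resulting vector $\tilde v$. Given $U,U'$, it is distributed as $x$ passed through independent symmetric channels on $U\cup U'$. It is therefore uniform. Marton's inequality, applied to the uniform distribution on $Z$, gives $\mathbb E\,d_H(\tilde v,Z)\le n\sqrt{c/2}\le\eta n$.

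Combining these bounds with (7), and using $\alpha w^2\ge4\eta$, we obtain
$$\mathbb E\rho\le(w-\alpha w^2+2\eta)n+O(\sqrt n)\le(p-\eta)n+O(\sqrt n).$$
This contradicts (6). ∎

## V. Fixed-Alphabet Compression with Low Complexity

For $k=pn$, Construction 1 needs symbols that grow with $n$, and Construction 2 uses exhaustive search. We now remove both limitations for the Hamming distance.

**Theorem 9.** *Fix $p,\epsilon\in(0,1)$. There are constants $b_0,r_0$ such that, for every fixed $b\ge b_0$ and all large $n$, the following schemes for Hamming distance $pn$ can be constructed in polynomial time:*

1. *if $p<1/2$, for each $(R_1,R_2)\in\mathcal R(p)$, a two-encoder scheme with rates at most $R_1+\epsilon$ and $R_2+\epsilon$;*
2. *a tagged scheme with $r\le r_0$ and rate at most $p+\epsilon$.*

*Encoding, decoding and computing the tag take $O(n)$ time.*

### A. Construction idea

We cut each symbol into pieces and spread the pieces over short blocks, as in [15]. Almost every block then contains a fraction of differences at most slightly above $p$. The earlier schemes serve as inner codes on the blocks, and an outer syndrome repairs the few blocks on which they fail. We use two known tools.

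* **Expanders** [17, Sec. 8]. For every $\lambda>0$ there are arbitrarily large $D$ with the following property. For every perfect square $n$ there are explicit permutations $\pi_1,\dots,\pi_D$ of $[n]$ whose averaging operator has norm at most $\lambda$ on vectors of sum zero. Powers of the Margulis–Gabber–Galil graph provide them.
* **Expander codes** [18]. For every $\epsilon>0$ there is $\beta>0$ with the following property. For all large lengths $N$, after padding, there is a sparse binary parity-check matrix with at most $\epsilon N/4$ rows, constructible in polynomial time. Every vector of weight at most $\beta N$ can be recovered from its syndrome in $O(N)$ time.

Choose $0<\theta\le\min(\epsilon/10,\beta/7)$ with $p+\theta\le1/2$ in part 1, and $p+\theta\le1$ in part 2. Take $\lambda^2\le\theta^3$ and $D\ge1/\theta$. Put $k'=\lfloor(p+\theta)D\rfloor$ and $b'=\lceil b/D\rceil$.

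**Construction 3.** Pad $n$ to a perfect square, and pad each symbol to $D$ pieces of $b'$ bits. For $j\in[n]$, the block $y^{(j)}$ has as its $i$-th entry the $i$-th piece of $y_{\pi_i(j)}$. Define $z^{(j)}$ in the same way.

**Encoder:** Apply the inner encoder for length $D$ and distance $k'$ to every block. Append the expander-code syndrome of the whole padded vector. In part 1, both encoders do this.

**Decoder:** Apply the inner decoder to every block, using an arbitrary value when it fails. For each vector to be recovered, subtract the syndrome of its estimate from the received syndrome, and correct the estimate.

### B. Code parameters for guaranteed decoding

**Lemma 10.** *If $d_H(y,z)\le pn$, then at most $\theta n$ blocks satisfy $d_H(y^{(j)},z^{(j)})>k'$.*

*Proof.* Let $\mu\le p$ be the fraction of differing positions, and let $\mu_j$ be the fraction of entries of block $j$ taken from these positions. The spectral bound gives $\sum_j(\mu_j-\mu)^2\le\lambda^2n\le\theta^3n$. A block with more than $k'$ differences has $\mu_j-\mu>\theta$. ∎

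*Proof of Theorem 9.* For part 1 we may assume $R_1,R_2\le1$. Use Theorem 1 on the blocks, with rates $(R_1+2\theta,R_2+2\theta)\in\mathcal R(k'/D)$. By Lemma 10, each estimate is wrong in at most a fraction $\theta\le\beta$ of its bits, so the outer code corrects it. The rates are at most $R_i+2\theta+\epsilon/4+o(1)$. Here $o(1)$ covers the padding and the error term in (2), and tends to zero as $b$ and $n$ grow.

For part 2, apply Section IV-A with accuracy $\epsilon/4$ to the Hamming model on one block. Then $B=Db'$, $K=k'b'$ and $\Lambda=o(b')$. As $b$ grows, the lower limit on $a$ in Lemma 6 stays bounded and the upper limit tends to infinity. We can therefore take $a\ge1/\theta$ independent of $b$ and $n$.

For each block, a fraction less than $1/a\le\theta$ of the $a^2$ seeds is bad. Call a seed *acceptable* for a long vector if it is bad for at most $3\theta n$ of its blocks. By Markov's inequality, at least two thirds of the seeds are acceptable for $y$, and at least two thirds are acceptable for $z$.

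The tag marks the seeds acceptable for $z$, using $a^2$ bits. The encoder chooses a marked seed that is acceptable for $y$, sends its index, and uses it in every block. In all but $7\theta n$ blocks, the distance is at most $k'$ and the seed is good for both sides. The inner decoder is correct on those blocks, and the outer code corrects the rest. The rate is at most $(1+\epsilon/4)(p+\theta)+\epsilon/4+o(1)$, which is below $p+\epsilon$ for large $b$ and $n$.

In both parts the inner scheme has size independent of $n$. It can be found and tabulated once, after which each block takes constant time. The outer syndrome is computed and decoded in linear time. ∎

The constants in Theorem 9 are large, especially in part 2, and we do not claim that these schemes are practical.

## VI. Conclusion

Over large alphabets, guaranteed reconstruction does not force one to pay twice for each difference. Two separate encoders achieve the joint-encoding rate when $p\le1/3$, and a single encoder approaches the rate of an informed encoder once it has a constant-length tag of the reference.

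Both methods remove the doubling from the *values* of the differing symbols. They need the *locations* of the differences to be comparatively cheap, which fails for isolated bit flips. It remains open whether nonlinear encoders or tags lower the total rate in that case, although Theorem 8 rules out the counting bound for tags. It is also open whether the region (1) extends to insertions and deletions.
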